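\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}
\title{Minimal Adaptive Gains for the Super-Twisting Technique under Lipschitz and Nearly Lipschitz Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how small adaptation can make the two gains $\alpha,\beta$ of the super-twisting algorithm if an exact second order sliding mode must be reached and kept. Sliding requires the discontinuous gain $\beta$ to be at least the perturbation magnitude $|\rho(t)|$. With noise-free measurement, one time-invariant law attains this limit for every globally Lipschitz perturbation, possibly unbounded and with unknown Lipschitz constant: after a finite time the state is zero, $\beta(t)=|\rho(t)|$ and $\alpha(t)=0$. If the perturbation also has a measurable part bounded by a known $\delta$, a variant reaches exact sliding with $\beta-|\rho|$ below any prescribed number larger than $4\delta$. No causal law with continuous $\beta$ can guarantee less than $4\delta$. Measurement noise is treated for Lipschitz perturbations with the observer parameter fixed and large enough. For a constant nonzero perturbation and small noise that sets in during sliding, the product of peak error and peak gain excess is optimal up to an absolute constant.
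\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Sliding mode control rejects matched perturbations exactly, at the cost of chattering that grows with the gains. The super-twisting algorithm (STA) \cite{Levant93} reduces this cost by placing the discontinuity behind an integrator. Its gains $\alpha$ and $\beta$ are normally tuned to the worst value of the perturbation $\rho$, so they are too large most of the time.

Several kinds of adaptation address this. Gains that only increase \cite{Negrete} cannot follow a decreasing perturbation. Gains that increase and decrease with the sliding variable \cite{Shtessel}, barrier functions \cite{Obeid,Chitour} and adaptive observers with leakage \cite{Koley} guarantee convergence to a neighborhood of the sliding set. Equivalent control methods \cite{Utkin,Edwards,Liu} aim at exact sliding with a gain that follows $|\rho(t)|$. The dual-layer scheme of \cite{Edwards} allows the bounds on $\rho$ and $\dot\rho$ to be unknown. These methods approximate the equivalent control by a low-pass filter and keep safety margins above it.

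Xiong, Kamal and Jin \cite{Xiong} replaced the filter by a third-order sliding mode observer. Their main result \cite[Theorem~2]{Xiong} assumes $|\rho|\le L_1$, $|\dot\rho|\le L_2$ and a design parameter $L>L_2/\eta$. It states that after a finite time the state is zero and
\begin{equation}\label{eq:old}
\beta(t)=\max\{|\rho(t)|/\eta,\ \beta_m\},\qquad 0<\eta<1,\quad \beta_m>0,
\end{equation}
while $\alpha$ stays above a positive constant. Luo, Xiong, Jin and Kamal \cite{Luo} added a second level that raises $L$ until the estimation error vanishes, with $\beta$ again converging to a neighborhood of $|\rho|$. These two papers are the closest to the present one.

This paper determines how much of the margin in \eqref{eq:old} is necessary. The first two results concern noise-free measurement.
\begin{enumerate}
\item For globally Lipschitz $\rho$, no margin is necessary. A law that uses no bound on $\rho$ or $\dot\rho$ gives exact sliding with $\beta(t)=|\rho(t)|$ and $\alpha(t)=0$ after a finite time (Theorem~\ref{thm:main}). Neither gain can be smaller.
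\item If $\rho$ is within a known distance $\delta$ of a Lipschitz function, the infimum of the eventual excess $\beta-|\rho|$ that causal laws with continuous $\beta$ can guarantee is exactly $4\delta$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). In particular, any positive excess suffices for all uniformly continuous perturbations.
\item For Lipschitz $\rho$ and fixed $L\ge 2L_2$, the first design is robust to measurement noise. For constant $\rho\ne0$ and small noise starting on the sliding mode, its trade-off between accuracy and gain excess is optimal up to a constant factor (Theorem~\ref{thm:noise}).
\end{enumerate}

The main idea is to tune $\alpha$ to the margin by which $\beta$ exceeds the estimated $|\rho|$, and to let that margin shrink continuously with the sliding variable. Several tools are borrowed. The Lyapunov function for the STA adds two known ingredients: a quadratic form of the type used in \cite{MorenoOsorio,Gonzalez}, and a perturbation-dependent term like the one in the analysis of integral sign feedback (RISE) \cite{Xian}. The observers are Levant's differentiator \cite{Levant03}, used as in \cite{Xiong}, and an extended high-gain observer \cite{Freidovich}. The former is analyzed with a Lyapunov function of the form given in \cite{CruzZavala}; see \cite{MorenoVar} for earlier work on varying differentiator gains. Boundedness of the adaptive parameter is proved by the contradiction argument customary in high-gain adaptive control \cite{Ilchmann}.

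Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} contains the design and the proofs. Section~\ref{sec:exam} applies the results to the example of \cite{Xiong}. Section~\ref{sec:con} concludes.

\section{Problem statement}
\label{sec:problem}

Let $\sgn$ be the set-valued sign, with $\sgn(0)=[-1,1]$. Write $\sg{x}{p}:=|x|^p\sgn(x)$ for $p>0$, and $x_+:=\max\{x,0\}$. The perturbed STA is
\begin{equation}\label{eq:sta}
\dot z_1=-\alpha\sg{z_1}{1/2}+z_2,\qquad
\dot z_2=-\beta s+\rho(t),\qquad s\in\sgn(z_1),
\end{equation}
where $t\in\bbR_+:=[0,\infty)$, the gains are nonnegative, and only $z_1$ is measured. Solutions are locally absolutely continuous and satisfy the equations almost everywhere (a.e.) with a measurable selection $s$. Uniqueness is not assumed.

For $\delta\ge0$, let $\cP_\delta$ be the class of perturbations
\begin{equation}\label{eq:class}
\rho=\rho_a+\rho_b,\qquad |\rho_a(t)-\rho_a(t')|\le L_2|t-t'|,\qquad |\rho_b(t)|\le\delta,
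\end{equation}
with $\rho_b$ measurable and $L_2$ finite. Neither the decomposition nor $L_2$ is known, and $\rho$ may be unbounded. The class $\cP_0$ contains the perturbations of \cite{Xiong}. By piecewise linear interpolation, a uniformly continuous function belongs to $\cP_\delta$ for every $\delta>0$.

If $z=[z_1,z_2]^T$ vanishes on an interval, then a.e.\ on that interval
\begin{equation}\label{eq:floor}
\beta s=\rho,\qquad\text{and hence}\qquad \beta\ge|\rho|.
\end{equation}
The goal is to obtain $z=0$ permanently after a finite time, with $\alpha$ and the excess $\beta-|\rho|$ as small as possible. As in \cite{Xiong}, only the gains are adapted, and no estimate of $\rho$ is added to the control.

\section{Adaptive-gain design}
\label{sec:main}

The design has one constant $\mu\ge0$, the tolerated estimation error, and one adaptive parameter $L(t)$. In Sections~\ref{sec:est} and~\ref{sec:sel}, $L$ is any positive, nondecreasing, locally Lipschitz function. Its update law is given in Section~\ref{sec:law}.

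\subsection{Disturbance estimation}
\label{sec:est}

Put $e_1:=z_1-\hat z_1$, $e_2:=z_2-\hat z_2$ and $e_3:=\rho-\hat z_3$. The observer is
\begin{equation}\label{eq:obs}
\dot{\hat z}_1=-\alpha\sg{z_1}{1/2}+\hat z_2+h_1,\qquad
\dot{\hat z}_2=-\beta s+\hat z_3+h_2,\qquad
\dot{\hat z}_3=h_3 .
\end{equation}
For $\mu=0$ the injections are
\begin{equation}\label{eq:h0}
h_1=100L^{1/3}\sg{e_1}{2/3},\quad h_2=100L^{2/3}\sg{e_1}{1/3},\quad h_3\in L\,\sgn(e_1),
\end{equation}
and for $\mu>0$ they are
\begin{equation}\label{eq:h1}
h_1=3\omega e_1,\quad h_2=3\omega^2e_1,\quad h_3=\omega^3e_1,\qquad \omega:=L/\mu .
\end{equation}
The selection $s$ is the same as in \eqref{eq:sta}. This needs no extra measurement: the controller contains the integrator $\dot\sigma=-\beta s$, and one can integrate $\hat z_2-\sigma$ in place of $\hat z_2$. For any gains $\alpha,\beta$,
\begin{equation}\label{eq:err}
\dot e_1=e_2-h_1,\qquad \dot e_2=e_3-h_2 .
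\end{equation}

\begin{lem}\label{lem:exact}
Let $\mu=0$, $\rho\in\cP_0$ and $L(t_0)\ge2L_2$ for some $t_0$. Then $e_1=e_2=e_3=0$ after a finite time, however fast $L$ increases.
\end{lem}

\begin{proof}
Let $x:=[10^6e_1,\,100e_2,\,e_3]^T/L$. For $t\ge t_0$ one has $\dot x\in F(x)-(\dot L/L)x$, where $F(x)$ is the set of vectors $f$ with
\[
f_1=10^4(x_2-\sg{x_1}{2/3}),\quad f_2=100(x_3-\sg{x_1}{1/3}),\quad f_3\in-\sgn(x_1)+[-\tfrac12,\tfrac12].
\]
Consider the $C^1$ function
\[
U=\Big(\tfrac35|x_1|^{5/3}-x_1x_2+\tfrac25|x_2|^{5/2}\Big)
+\Big(\tfrac25|x_2|^{5/2}-x_2x_3^3+\tfrac35|x_3|^5\Big)+\tfrac15|x_3|^5 .
\]
Both brackets are nonnegative by Young's inequality, and $U=0$ forces $x_3$, $x_2$ and $x_1$ to vanish in turn. Write $x=[a^3,\sg{b}{2},c]^T$. Then $U$ is homogeneous of degree five in $(a,b,c)$, and
\begin{equation}\label{eq:grad}
\nabla U=\big[\sg{a}{2}-\sg{b}{2},\ \ 2b^3-a^3-c^3,\ \ c^2(4\sg{c}{2}-3\sg{b}{2})\big]^T .
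\end{equation}

First, the growth of $L$ cannot increase $U$. Indeed,
\[
x\cdot\nabla U=|a|^5-2a^3\sg{b}{2}+2|b|^5-4\sg{b}{2}c^3+4|c|^5\ge0,
\]
because the weighted arithmetic--geometric mean inequality gives
\begin{align*}
|a|^5+\tfrac65|b|^5&\ge(125/3)^{1/5}|a|^3b^2\ge2|a|^3b^2,\\
\tfrac45|b|^5+4|c|^5&\ge(32000/27)^{1/5}b^2|c|^3\ge4b^2|c|^3 .
\end{align*}

Next, let $f\in F(x)$, $\Delta_1:=|\sg{b}{2}-\sg{a}{2}|$ and $\Delta_2:=|\sg{c}{2}-\sg{a}{2}|$. The first term of $\nabla U\cdot f$ is $-10^4\Delta_1^2$. The second is
\[
100\big[-(c-a)(c^3-a^3)+2(c-a)(b^3-a^3)\big].
\]
The Cauchy--Schwarz inequality for $\int_a^c2|u|\,du$ gives $(c-a)(c^3-a^3)\ge\frac34\Delta_2^2$. Checking equal and opposite signs gives $|c-a|(|a|+|c|)\le2\Delta_2$. The mean value theorem gives $|b^3-a^3|\le\frac32(|a|+\Delta_1^{1/2})\Delta_1$. Hence
\begin{align*}
2|c-a||b^3-a^3|&\le3\Delta_1\big(2\Delta_2+\sqrt{2\Delta_1\Delta_2}\big)\\
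&\le9\Delta_1\Delta_2+\tfrac32\Delta_1^2\le\tfrac14\Delta_2^2+83\Delta_1^2,
\end{align*}
and the second term is at most $-50\Delta_2^2+8300\Delta_1^2$.

Finally, $|f_3|\le\frac32$ and $f_3\sg{a}{2}\le-\frac12a^2\le-\frac12c^2+\frac12\Delta_2$. So the third term is at most
\begin{align*}
c^2\big(f_3\sg{a}{2}+6\Delta_2+\tfrac92\Delta_1\big)
&\le-\tfrac12c^4+\tfrac{13}2c^2\Delta_2+\tfrac92c^2\Delta_1\\
&\le-\tfrac18c^4+43\Delta_2^2+41\Delta_1^2 .
\end{align*}
Adding the three terms gives $\nabla U\cdot f\le-(\frac18c^4+\Delta_1^2+\Delta_2^2)$. The last bracket is continuous, positive definite and homogeneous of degree four in $(a,b,c)$. Thus, for an absolute constant $\gamma>0$,
\begin{equation}\label{eq:Udec}
\nabla U(x)\cdot f\le-\gamma U(x)^{4/5}\qquad\text{for all }x\in\bbR^3,\ f\in F(x).
\end{equation}
Therefore $\dot U\le-\gamma U^{4/5}$ a.e.\ on $[t_0,\infty)$, which proves the lemma.
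\end{proof}

The coefficients in \eqref{eq:h0} were chosen to keep the proof short. For constant $L$, the much smaller standard tunings are certified in \cite{Zapf}.

\begin{lem}\label{lem:linear}
Let $\mu>2\delta\ge0$ and $\rho\in\cP_\delta$. If $L\to\infty$ and $\dot L/L$ is bounded, then $\limsup_{t\to\infty}|e_3|\le2\delta$, and $|\dot{\hat z}_3|\le L$ for all large $t$. If $L$ is eventually constant, then $e_1,e_2,e_3$ are bounded.
\end{lem}

\begin{proof}
Let $x:=[\omega^2e_1,\ \omega e_2,\ \rho_a-\hat z_3]^T$ and use the time $\tau:=\int_0^t\omega$. Then
\begin{equation}\label{eq:lin}
\frac{dx}{d\tau}=
\begin{bmatrix}-3&1&0\\-3&0&1\\-1&0&0\end{bmatrix}x
+\begin{bmatrix}0\\ \rho_b\\0\end{bmatrix}
+\begin{bmatrix}2\dot\omega x_1/\omega^2\\ \dot\omega x_2/\omega^2\\ \dot\rho_a/\omega\end{bmatrix}.
\end{equation}
The matrix has characteristic polynomial $(\lambda+1)^3$, so it is Hurwitz. This proves the last claim.

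Under the hypotheses of the first claim, the last vector in \eqref{eq:lin} is $o(1)(1+|x|)$. A quadratic Lyapunov function of the matrix then shows that $x$ is bounded. Consequently that vector tends to zero, and so does its contribution to $x$.

The transfer functions from $\rho_b$ to $x_3$ and $x_1$ are $-1/(\lambda+1)^3$ and $\lambda/(\lambda+1)^3$. Their impulse responses are $-k$ and $k'$, where $k(\tau)=\tau^2e^{-\tau}/2$. Since $\int_0^\infty|k|=1$ and $\int_0^\infty|k'|=4e^{-2}<1$, both $\limsup|x_3|$ and $\limsup|x_1|$ are at most $\delta$. The first claim follows from $e_3=x_3+\rho_b$ and $|\dot{\hat z}_3|=L|x_1|/\mu$.
\end{proof}

\subsection{Selection of $\alpha$ and $\beta$}
\label{sec:sel}

Given an estimate $r(t)$ of $\rho(t)$, choose
\begin{equation}\label{eq:gains}
\alpha=2\sqrt{\mu+3L^{2/3}|z_1|^{1/3}},\qquad
\beta=|r|+\mu+4L^{2/3}|z_1|^{1/3}.
\end{equation}
Both gains are continuous in $(r,L,z_1)$, and $\alpha$ does not involve $r$. Define
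\begin{equation}\label{eq:V}
\phi:=\tfrac12\alpha\sg{z_1}{1/2},\qquad v:=z_2-\phi,\qquad
V:=\tfrac12(v^2+\phi^2)+|r||z_1|-rz_1 .
\end{equation}
The function $V$ is continuous and nonnegative, and it vanishes only at $z=0$.

\begin{thm}\label{thm:gains}
Let $\mu\ge0$ and let $r$ be locally Lipschitz, with $|\dot r|\le L$ and $|\rho-r|\le\mu$ a.e.\ on $[t_0,\infty)$. Then $W:=V/L^2$ is nonincreasing on $[t_0,\infty)$ along every solution of \eqref{eq:sta}, \eqref{eq:gains}. Moreover, $z(t)=0$ for all $t\ge t_0+\Theta(W(t_0))$, where
\[
\Theta(W):=12\sqrt{\mu/L(t_0)}\;W^{1/8}+6W^{1/4}.
\]
\end{thm}

\begin{proof}
Consider first an interval on which $z_1\ne0$, so that $s=\pm1$ is constant. Put $m:=|r|-rs\ge0$, $d:=\rho-r$ and $\phi':=\partial\phi/\partial z_1$. Then
\[
\phi^2=\mu|z_1|+3L^{2/3}|z_1|^{4/3},\qquad
\phi'=\frac{\mu}{2|\phi|}+\Gamma,\qquad \Gamma:=\frac{2L^{2/3}|z_1|^{1/3}}{|\phi|},
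\]
and $L\,\partial\phi/\partial L=\vartheta\phi$ with $0\le\vartheta\le\frac13$. System \eqref{eq:sta} reads
\begin{equation}\label{eq:loop}
\dot z_1=v-\phi,\qquad \dot z_2=-ms-2\phi\phi'+d .
\end{equation}
Differentiating $V=\frac12(v^2+\phi^2)+m|z_1|$ gives
\begin{equation}\label{eq:Vdot}
\dot V=-\phi'(v^2+\phi^2)-m|\phi|+dv+\dot m|z_1|+\frac{\dot L}{L}\vartheta\phi(\phi-v).
\end{equation}
The terms $\pm msv$ have cancelled. This is why the size of $r$ imposes no condition on $\alpha$.

Using $|d|\le\mu$, $|\dot m|\le2L$ and $\phi^2\ge3L^{2/3}|z_1|^{4/3}$, one obtains
\begin{gather*}
dv\le\frac{\mu}{2|\phi|}(v^2+\phi^2),\qquad
\dot m|z_1|\le2L|z_1|\le\tfrac23\Gamma\phi^2,\\
|\phi|\ge\tfrac32\Gamma|z_1|,\qquad \vartheta\phi(\phi-v)\le V .
\end{gather*}
Substitution in \eqref{eq:Vdot} yields
\begin{equation}\label{eq:Vdec}
\dot V\le-\tfrac23\Gamma V+(\dot L/L)V,\qquad\text{so}\qquad \dot W\le-\tfrac23\Gamma W .
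\end{equation}
From $\phi^2\le2V$ one has $|z_1|/L\le W^{3/4}$. Therefore
\[
\frac1\Gamma\le\frac12\sqrt{\frac\mu L}\Big(\frac{|z_1|}{L}\Big)^{1/6}+\frac{\sqrt3}2\Big(\frac{|z_1|}{L}\Big)^{1/3}
\le\sqrt{\frac{\mu}{L(t_0)}}\,W^{1/8}+W^{1/4}=\tfrac23W\Theta'(W),
\]
and $\frac{d}{dt}\Theta(W)\le-1$ a.e.\ where $z_1\ne0$.

Now take any interval on which $z\ne0$. The function $z_1$ is $C^1$, and $\dot z_1=z_2\ne0$ at its zeros, so these zeros are isolated. The function $\Theta(W(t))$ is continuous, and it is locally absolutely continuous between the zeros. Hence $\Theta(W(t))+t$ is nonincreasing on the whole interval. Thus $z$ reaches zero within the stated time. It cannot leave zero, since $W$ would then have to increase on an interval where $z\ne0$.
\end{proof}

\subsection{Update law for $\alpha$ and $\beta$}
\label{sec:law}

The gains are now \eqref{eq:gains} with $r=\hat z_3$. The estimate is monitored by a computable signal $\xi$:
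\begin{equation}\label{eq:xi}
\xi:=e_1\quad\text{if }\mu=0,\qquad\qquad
\dot\xi\in\beta s-\hat z_3-\mu\,\sgn(\xi)\quad\text{if }\mu>0 .
\end{equation}
The term $\beta s$ is again realized through $\sigma$. With $\{q\}$ denoting the fractional part of $q$, the update law is
\begin{equation}\label{eq:law}
L=2^q,\qquad \dot q=\{q\}\sqrt{1-\{q\}}+\min\{1,\ |z_1|+|\xi|\}.
\end{equation}
Its right-hand side is continuous. The first term acts as a ratchet: $q$ can rest at an integer, but once displaced it reaches the next integer in finite time. This excludes an infinite sequence of ever smaller losses of sliding.

\begin{thm}\label{thm:main}
Let either $\mu=\delta=0$ or $\mu>2\delta\ge0$, and let $\rho\in\cP_\delta$. Consider \eqref{eq:sta} with the observer \eqref{eq:obs}--\eqref{eq:h1}, the gains \eqref{eq:gains} with $r=\hat z_3$, and \eqref{eq:xi}, \eqref{eq:law}. From any initial state, solutions exist and extend to $\bbR_+$. Along each of them, $z$, $e_1$, $e_2$, $e_3$, $\xi$, $L$, $\alpha$ and $\beta-|\rho|$ are bounded, and there is a finite $T$ such that, on $[T,\infty)$, $L$ is constant and:
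\begin{enumerate}
\item $|\hat z_3-\rho|\le\mu$ a.e.;
\item $\alpha=2\sqrt\mu$, and $|\rho|\le\beta\le|\rho|+2\mu$ a.e.;
\item $z=0$.
\end{enumerate}
In particular, for $\mu=0$ and every globally Lipschitz $\rho$,
\begin{equation}\label{eq:exact}
z(t)=0,\quad \hat z_3(t)=\rho(t),\quad \alpha(t)=0,\quad \beta(t)=|\rho(t)|\qquad\text{for all }t\ge T.
\end{equation}
\end{thm}

\begin{proof}
The closed loop is a locally bounded differential inclusion, measurable in $t$ and upper semicontinuous in the state, with nonempty compact convex values. Local solutions therefore exist \cite{Filippov}. Since $0\le\dot q\le2$, the parameter $L$ is nondecreasing and bounded on bounded intervals, and $\dot L/L\le2\ln2$. For bounded $L$ the other right-hand sides grow at most linearly in the state. Hence every solution extends to $\bbR_+$.

\emph{Step 1: $q$ is bounded.} Suppose that $q\to\infty$. By Lemma~\ref{lem:exact} if $\mu=0$, and by Lemma~\ref{lem:linear} if $\mu>0$, the inequalities $|\rho-\hat z_3|\le\mu$ and $|\dot{\hat z}_3|\le L$ hold from some time on. Theorem~\ref{thm:gains} gives $z=0$ after a finite time.

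The signal $\xi$ also vanishes after a finite time. For $\mu=0$ this is part of Lemma~\ref{lem:exact}. For $\mu>0$, equations \eqref{eq:floor} and \eqref{eq:xi} give
\begin{equation}\label{eq:monitor}
\dot\xi\in e_3-\mu\,\sgn(\xi)\qquad\text{while }z\equiv0,
\end{equation}
and $\limsup|e_3|\le2\delta<\mu$.

Thus $z_1=\xi=0$ on some half-line $[t_1,\infty)$. Take an integer $N\ge q(t_1)$. On this half-line, $\dot q\le\{q\}\le q-N$ whenever $q\ge N$. Gronwall's inequality for $(q-N)_+$ gives $q\le N$, a contradiction.

\emph{Step 2: $q$ is eventually constant.} Let $q_\infty$ be its finite limit, and suppose that $q(t)<q_\infty$ for all $t$. For large $t$, whether or not $q_\infty$ is an integer, $\{q\}$ exceeds some constant $c_0>0$ and $1-\{q\}\ge q_\infty-q$. Then $\frac{d}{dt}\sqrt{q_\infty-q}\le-c_0/2$ for all large $t$, which is impossible. So $q=q_\infty$ on some half-line $[T,\infty)$.

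\emph{Step 3: conclusion.} On $[T,\infty)$ one has $\dot q=0$, so \eqref{eq:law} forces $z_1=\xi=0$. Then $z_2=0$ by \eqref{eq:sta}, which proves statement~3.

If $\mu=0$, then $e_1=0$, and \eqref{eq:err} gives first $e_2=0$ and then $e_3=0$. These hold everywhere on $[T,\infty)$ by continuity. If $\mu>0$, then \eqref{eq:monitor} with $\xi\equiv0$ gives $|e_3|\le\mu$ a.e. This proves statement~1.

Statement~2 follows because \eqref{eq:gains} reduces to $\alpha=2\sqrt\mu$ and $\beta=|\hat z_3|+\mu$. The listed signals are bounded on $[0,T]$. They are bounded on $[T,\infty)$ by the above and, for $\mu>0$, by the last claim of Lemma~\ref{lem:linear}.
\end{proof}

\begin{rem}
The time $T$ depends on the perturbation and on the solution, and no uniform bound on it is claimed. For $\mu=0$ the law has no constant that must be fitted to the perturbation. For any fixed $\mu>0$ it handles all uniformly continuous perturbations, with no knowledge of their modulus of continuity.
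\end{rem}

By \eqref{eq:floor}, the gains in \eqref{eq:exact} cannot be lowered. For $\delta>0$, the excess $2\mu$ can be any number above $4\delta$, and this threshold is also sharp. Call a gain law \emph{causal} if every closed-loop trajectory on $[0,t]$ can be continued for every admissible continuation of $\rho$ beyond $t$. Such a law may have arbitrary memory and may even observe the past of $\rho$.

\begin{thm}\label{thm:lower}
Let $\delta>0$, and consider any causal gain law for which $\beta$ is continuous in time. There are a perturbation $\rho\in\cP_\delta$, with $0\le\rho\le4\delta$ and $L_2\le2\delta$, and a corresponding trajectory such that either $z$ vanishes identically on no half-line, or
\[
\operatorname*{ess\,sup}_{t\ge T}\,\big(\beta(t)-|\rho(t)|\big)\ge4\delta\qquad\text{for every }T.
\]
\end{thm}

\begin{proof}
Construct $\rho$ and the trajectory together for $k=0,1,2,\dots$. Set $\rho=2\delta$ on $[2k,2k+1)$. On $[2k+1,2k+2)$, set $\rho=4\delta$ if $\beta(2k+1)<4\delta$, and set $\rho=0$ otherwise.

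Let $\rho_a$ equal $3\delta$ on $[2k+1,2k+2]$ in the first case and $\delta$ in the second. Extend it continuously, as a constant on $[0,1]$ and affinely on the other intervals. Then $\rho_a$ is $2\delta$-Lipschitz and $|\rho-\rho_a|\le\delta$, so $\rho\in\cP_\delta$.

In the first case, continuity gives $\beta<\rho$ just after $2k+1$. By \eqref{eq:floor}, $z$ is not identically zero there. In the second case, the essential supremum of $\beta-|\rho|$ on $[2k+1,2k+2)$ is at least $4\delta$. One of the two cases occurs infinitely often.
\end{proof}

\subsection{Effect of measurement noise}
\label{sec:noise}

Since \eqref{eq:exact} leaves no margin, its robustness has to be checked. Let $y=z_1+n$ replace $z_1$ in the feedback terms of \eqref{eq:sta}, in the observer and in the gains. Here $n$ is measurable, $|n|\le\varepsilon$ and $\varepsilon>0$. Persistent noise can make \eqref{eq:law} increase $L$ without bound, so $L$ is held fixed in this subsection.

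\begin{thm}\label{thm:noise}
\textup{(i)} Let $\mu=0$, $\rho\in\cP_0$ and $r=\hat z_3$, and let $L\ge2L_2$ be a positive constant. Put $P(t):=|\rho(t)|+L^{2/3}\varepsilon^{1/3}$. There is an absolute constant $C$ such that every solution satisfies, after a finite time,
\begin{gather*}
|z_1|\le CL^{-1/2}(P\varepsilon)^{3/4},\qquad |z_2|\le C(P\varepsilon)^{1/2},\\
\alpha^2+\big|\beta-|\rho|\big|\le CL^{1/2}(P\varepsilon)^{1/4}.
\end{gather*}
If $z$ and $e_1,e_2,e_3$ vanish at $t=0$, these bounds hold for all $t\ge0$.

\textup{(ii)} Let $\rho\equiv R>0$, $n\equiv-\varepsilon$ and $z(0)=0$, and let $\alpha,\beta\ge0$ be arbitrary measurable gains. If $|z_1|\le Z$, $\alpha^2\le X$ and $\beta-R\le X$ on $\bbR_+$, with $X>0$, then $XZ\ge R\varepsilon/12$.
\end{thm}

Suppose that $\rho\equiv R\ge L^{2/3}\varepsilon^{1/3}$ and that noise sets in after \eqref{eq:exact} has been reached. Part~(i) gives $XZ\le2C^2R\varepsilon$ for every such noise. By part~(ii), no choice of gains improves this guarantee by more than an absolute factor. Part~(ii) also shows that a peak error $O(\varepsilon)$ is incompatible with a peak excess $X$ that tends to zero with $\varepsilon$.

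\begin{proof}
(i) Measure $t$, $z_1$, $z_2$ and $\rho$ in the units $(\varepsilon/L)^{1/3}$, $\varepsilon$, $L^{1/3}\varepsilon^{2/3}$ and $L^{2/3}\varepsilon^{1/3}$, and scale the observer likewise. This reduces the claim to $L=\varepsilon=1$. Below, $C$ denotes absolute constants.

\emph{Step 1: the observer.} In the notation of Lemma~\ref{lem:exact}, $\dot x\in F(\tilde x)$ with $\tilde x:=x+[10^6n,0,0]^T$. By \eqref{eq:grad}, $|\nabla U(x)-\nabla U(\tilde x)|\le C$. By homogeneity, $|f|\le C(1+U(\tilde x)^{2/5})$ for $f\in F(\tilde x)$. So \eqref{eq:Udec} gives
\[
\dot U\le-\gamma U(\tilde x)^{4/5}+C\big(1+U(\tilde x)^{2/5}\big),
\]
which is at most $-1$ when $U(x)$ exceeds an absolute constant. Hence $|\rho-r|\le C$ after a finite time, and from the start if $x(0)=0$. Move the time origin so that this bound holds on $\bbR_+$. Note also that $|\dot r|\le1$.

\emph{Step 2: a differential inequality.} Define $\phi=\sqrt3\sg{z_1}{2/3}$, $v$, $V$ and $m=|r|-r\,\sgn(z_1)$ from the true state. For $z_1\ne0$,
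\[
\dot z_1=v-\phi+d_1,\qquad \dot z_2=-m\,\sgn(z_1)-2\phi\phi'+d_2 .
\]
H\"older continuity of the signed powers gives $|d_1|\le7$ and $|d_2|\le C+2|r|\mathbf 1_{\{|z_1|\le1\}}$. The computation leading to \eqref{eq:Vdec} now yields
\[
\dot V\le-\tfrac23\Gamma V+14\Gamma\sqrt V+7m+\sqrt{2V}\,|d_2|,\qquad
\Gamma=\phi'\ge|z_1|^{-1/3}\ge V^{-1/4}.
\]
Let $S$ be the strip $|z_1|\le343$. Outside $S$ one has $\Gamma V\ge m|z_1|^{2/3}\ge49m$, and everywhere $m\le2|r|$. Thus there is an absolute constant $V_*\ge1$ such that
\begin{equation}\label{eq:noisy}
\dot V\le-\tfrac13V^{3/4}+C|r|\sqrt V\,\mathbf 1_S\qquad\text{when }V\ge V_*,\ z_1\ne0 .
\end{equation}

\emph{Step 3: a barrier.} The claim is that, for a large absolute constant $K$,
\begin{equation}\label{eq:barrier}
V(t)<\bar V(t):=K|r(t)|+K^2+(4V(0)-t)_+\qquad\text{for all }t\ge0 .
\end{equation}
Otherwise, let $t_2>0$ be the first time of equality, and put $M:=V(t_2)\ge K^2$. Let $\tau:=\theta M^{1/4}$, where $\theta\in(0,1]$ is fixed below independently of $K$. Let $I=[t_1,t_2]$ be the longest interval in $\bbR_+$ that ends at $t_2$, has length at most $\tau$, and on which $V\ge M/2$. Since $\bar V$ is $(K+1)$-Lipschitz, for large $K$ one has
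\begin{equation}\label{eq:window}
|r|\le2M/K,\qquad V_*\le V\le M+2M^{3/4}\le2M\qquad\text{on }I .
\end{equation}

At times in $I$ when the state is in $S$, one has $|\phi|\le C$, $|\dot z_1-z_2|\le C$ and $v^2\ge M-C-CM/K$. For large $K$ it follows that $|z_2|\ge\sqrt M/2$, and that $\dot z_1$ has the sign of $z_2$ with $|\dot z_1|\ge\sqrt M/4$. The visits to $S$ are therefore monotone passages, possibly cut by the ends of $I$. Each lasts at most $C/\sqrt M$, and successive passages have opposite directions.

There are at most two passages. To see this, assume $r(t_2)\ge0$, changing the sign of all signals if necessary. Then $r\ge-\tau$ on $I$, and
\[
\dot z_2\ge r-|r|-|\rho-r|-4|y|^{1/3}\ge-C_1M^{1/4}\qquad\text{on }I,
\]
where $C_1\ge1$ does not depend on $K$ or $\theta$. Fix $\theta:=1/(2C_1)$. Then $z_2$ can fall by at most $\sqrt M/2$ within $I$, so an upward passage cannot be followed by a downward one.

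In particular, $z_1$ has at most two zeros in $I$, and \eqref{eq:noisy} can be integrated over $I$. With \eqref{eq:window} this gives
\[
M\le V(t_1)-\tfrac16M^{3/4}(t_2-t_1)+CM/K .
\]
If $t_2-t_1=\tau$, then $\theta/6\le2M^{-1/4}+C/K$, which is false for large $K$. Otherwise, either $V(t_1)=M/2$, or $t_1=0$ and $4V(0)\le M+\tau\le2M$. Both cases give $1/2\le C/K$, which is again false. This proves \eqref{eq:barrier}.

Hence $V\le C(1+|\rho|)$ for $t\ge4V(0)$. Part~(i) follows from $|z_1|\le V^{3/4}$, $|z_2|\le2\sqrt V$ and $\alpha^2+|\beta-|\rho||\le16|y|^{1/3}+|\rho-r|$.

(ii) Initially $y=-\varepsilon$. While $y<0$, one has $\dot z_2\ge R$ and $z_2\le\dot y\le z_2+\sqrt{X\varepsilon}$. So $y$ first vanishes at a finite time $t_*$, and $Z\ge z_1(t_*)=\varepsilon$. This settles the case $X\ge R$.

Let $X<R$ and $p:=z_2(t_*)$. Then $t_*\le p/R$ and $\int_0^{t_*}z_2\,dt\le p^2/(2R)$. Therefore $\varepsilon\le p\sqrt{\varepsilon/R}+p^2/(2R)$, which implies $p^2\ge R\varepsilon/2$. For $t\ge t_*$ one has $\dot z_2\ge-X$ and $y\le Z$, so
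\[
\dot z_1\ge p-\sqrt{XZ}-X(t-t_*).
\]
Integration gives $Z\ge(p-\sqrt{XZ})_+^2/(2X)$. Thus $p^2\le(1+\sqrt2)^2XZ\le6XZ$, and $XZ\ge R\varepsilon/12$.
\end{proof}

\section{Example}
\label{sec:exam}

The example of \cite{Xiong} is a plant $\dot x=Ax+Bu+D\varphi$ with measured state and scalar sliding variable $z_1=Gx$, where $GB\ne0$. The control
\[
u=(GB)^{-1}\big(-GAx-\alpha\sg{z_1}{1/2}+\sigma\big),\qquad \dot\sigma=-\beta s,
\]
gives \eqref{eq:sta} with $z_2=\sigma+GD\varphi$ and $\rho=GD\dot\varphi$. The perturbation used there is $\rho_*(t)=10\sin(2\pi t)+5\cos(5\pi t)$. With the parameters of \cite{Xiong}, the final gains are $\beta=\max\{|\rho_*|/0.99,\,1\}$ and $\alpha>\sqrt{101}$.

Table~\ref{tab} lists the final gains of the present law. The entries follow from Theorem~\ref{thm:main} and are not simulation results. In every row $z=0$ after a finite time. The last three rows lie outside the hypotheses of \cite[Theorem~2]{Xiong}.

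\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Perturbation $\rho$ & $\mu$ & Final $\alpha$ & Final $\beta-|\rho|$\\
\hline
$\rho_*$ & $0$ & $0$ & $0$\\
$\rho_*+t$ & $0$ & $0$ & $0$\\
$\rho_*+|\sin t|^{1/2}$ & $10^{-4}$ & $0.02$ & $\le2\times10^{-4}$\\
$\rho_*+{}$square wave with values $\pm0.1$ & $0.25$ & $1$ & $\le0.5$\\
\hline
\end{tabular}
\caption{Final gains with noise-free measurement.}
\label{tab}
\end{table}

\section{Conclusion}
\label{sec:con}

For Lipschitz perturbations and exact measurement, adaptation can bring both gains of the STA to their least possible values, $\alpha=0$ and $\beta=|\rho(t)|$, in finite time and without known bounds. With an additional measurable part of size $\delta$, the infimum of the excess that a continuous causal gain $\beta$ can guarantee is $4\delta$. With $L$ fixed and large enough, the margin-free design tolerates noise, and its trade-off between peak error and peak excess has the optimal order for constant perturbations and small noise.

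Three questions are not settled here: whether the excess $4\delta$ itself is attainable when $\delta>0$, how to adapt $L$ under persistent noise, and how best to discretize the law.

\end{document}
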